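# The Online Partition, Not the Horizon, Sets the Number of Deployments in Hybrid Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In hybrid reinforcement learning (RL), online exploration fills the gaps in an offline dataset. Tan, Fan and Wei (2024) measure these gaps by a coverability coefficient that asks one policy to cover them at all steps at once. We ask how many rounds of data collection, or deployments, it takes to find such a policy. For general episodic problems the known answer is the horizon $H$, up to logarithms. We show that the horizon can be replaced by a coverage parameter.

Let $A$ be the number of actions, let $C_{\rm on}$ be the best density-ratio coverage of the gaps by a single policy, and put $L=C_{\rm on}/(A-1)$. In linear Markov decision processes (MDPs) with $R$ deployments, $A^{L/R}$ online episodes are sufficient and, in the worst case, necessary, up to polynomial factors. In particular, $\lceil L\rceil$ deployments and polynomial time suffice at every horizon.

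In tabular MDPs, $C_{\rm on}$ is at most the eigenvalue coefficient of Tan et al. In linear MDPs that coefficient alone is not enough: there are three-dimensional instances where it is at most $9$ and $\Omega(H/\log H)$ deployments are needed.

## 1 Introduction

Hybrid RL combines a logged dataset with fresh interaction, and can need less of either than a purely offline or purely online method (Song et al., 2023; Wagenmaker and Pacchiano, 2023; Li et al., 2023). Following Tan and Xu (2024), Tan et al. (2024) split the state-action space into an offline partition, which the logs cover, and an online partition, which must be explored. Their algorithm RAPPEL explores without rewards and then plans offline. It is motivated by applications, such as medicine, that call for fixed policies.

RAPPEL's exploration is nevertheless highly adaptive. It treats the $H$ steps in turn and runs a regret minimizer for each. When every change of policy needs approval, the cost that matters is the number of deployments. Table 1 shows what is known about this cost.

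| Paper | Model | Offline data | Deployments with polynomially many episodes |
|---|---|---|---|
| Huang et al. (2022) | Linear | None | $O(H)$ under reachability; $\tilde\Omega(H)$ needed |
| Qiao and Wang (2023); Z. Zhang et al. (2025) | Linear | None | $H$ |
| Barnea et al. (2026) | Tabular | None | $H$; using $R<H$ costs $\Omega(A^{H/R})$ episodes |
| R. Zhang and Zanette (2023) | Tabular | Partial | $1$, but optimal only within the covered region |
| Tan et al. (2024) | Linear | Partial | Not controlled |
| **This work** | Linear | Partial | $\lceil L\rceil$; using $R$ costs $A^{L/R}$ episodes, up to polynomial factors |

*Table 1: Deployment guarantees.*

Each earlier deployment bound that yields a globally near-optimal policy grows with $H$. Yet the coverability coefficient of Tan et al. posits one policy that explores every step. This suggests a question:

> *If a single policy covers the online partition at all steps, must the learner still discover it one step at a time?*

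### 1.1 Coverability: two orders of quantifiers

**One distribution per step.** Coverability (Xie et al., 2023) allows a different covering distribution at each step, so it has the form $\max_h\inf$. It controls the number of episodes, but not the number of deployments. Consider a combination lock with $m$ steps, in which every wrong action leads to a dead state. Any one step can be covered with coefficient $O(A)$, yet $\tilde\Omega(m)$ deployments are needed.

**One policy for all steps.** The coefficient of Tan et al. has the form $\inf_\pi\max_h$. A policy that covers the whole lock must spend some of its probability on every wrong action, and the coefficient becomes $m(A-1)+A$. This order of quantifiers therefore detects the length of the lock. We prove that no linear MDP is harder to explore in batches than the lock with the same density-ratio coefficient, up to polynomial factors.

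### 1.2 Our contributions

- We give an algorithm, *Batched Exploration of all LAYers* (BELAY), whose error after $R$ deployments is at most a weighted sum of action gaps on the online partition divided by $R$, plus $\epsilon$. No coverability assumption is needed (Theorem 1).
- Under coverability, BELAY finds an $\epsilon$-optimal policy from $A^{L/R}\cdot\mathrm{poly}$ online episodes (Theorem 2). It can also find the exploration policy posited by Tan et al., up to a factor of two (Corollary 2).
- The exponent $L/R$ is optimal, including its constant, even with unlimited offline data (Theorem 3).
- Coverage of the feature covariance cannot replace coverage of the actions (Theorem 4).

**Technical contributions.** The main new tool is an overflow lemma (Lemma 3). For each deployment we consider policies that act optimally as far as the current data allow, and spill their remaining probability onto other actions. Each deployment raises the level at which spilling starts. The spills at a state therefore telescope across deployments, and one covering policy pays for all steps together.

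The other ingredients are adaptations of known ideas: planning within a known set (Kearns and Singh, 2002; R. Zhang and Zanette, 2023), policy covers built from mean features (Agarwal et al., 2020; Mhammedi et al., 2023), and lock-based lower bounds (Huang et al., 2022; Barnea et al., 2026). The closest length-independent phenomenon we know of is in regular branching programs, where Braverman et al. (2014) bound total sensitivity and the Hamming weight of an accepted string by the width.

## 2 Preliminaries

### 2.1 Basics of Markov decision processes

An MDP has a countable state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, horizon $H$, kernels $P_h$ and initial distribution $\rho$. Write $\mathcal X=[H]\times\mathcal S\times\mathcal A$. Policies may be randomized and history-dependent, so mixtures are policies. Let $d_h^\pi(s,a)$ and $d_h^\pi(s)$ be the occupancy measures, and let
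$$p_h(s)=\sup_\pi d_h^\pi(s).$$

For bounded $g:\mathcal X\to\mathbb R$, put $V^\pi(g)=\sum_{\mathcal X}d_h^\pi(s,a)g_h(s,a)$ and $V^*(g)=\sup_\pi V^\pi(g)$. Let $\mathrm{gap}^g_h(s,a)=V_h^*(s)-Q_h^*(s,a)$, computed for the reward $g$. The performance difference identity (Kakade and Langford, 2002) states that
$$V^*(g)-V^\pi(g)=\sum_{\mathcal X}d_h^\pi(s,a)\,\mathrm{gap}^g_h(s,a).\tag{1}$$

The learner receives $N_{\rm off}$ independent episodes from an unknown behavior policy $\pi_b$. It then makes $R$ *deployments*. In each, it commits to the policies for a batch of episodes before seeing any of them. The batches total $N_{\rm on}$ episodes. Finally, a reward $r:\mathcal X\to[0,1]$, fixed independently of the data, is revealed, and the learner outputs $\hat\pi$.

### 2.2 Linear MDPs

**Assumption 1** (Jin et al., 2020). We have $P_h(s'\mid s,a)=\langle\phi(s,a),\mu_h(s')\rangle$ for a known $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ and unknown $\mu_h$. Moreover, $\|\sum_{s'}f(s')\mu_h(s')\|\le\sqrt d$ whenever $\|f\|_\infty\le1$.

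The reward need not be linear.

### 2.3 Covering the two partitions

Fix a partition $\mathcal X=\mathcal X_{\rm off}\cup\mathcal X_{\rm on}$. Let $\Phi_{\rm on}$ be the span of the features of $\mathcal X_{\rm on}$, with dimension $d_{\rm on}$ and orthogonal projector $\mathcal P_{\rm on}$. Tan et al. define
$$c_{\rm on}=\inf_\pi\max_h\;1\big/\lambda_{d_{\rm on}}\big(\mathcal P_{\rm on}\,\mathbb E_\pi[\phi_h\phi_h^\top]\,\mathcal P_{\rm on}\big),\tag{2}$$
where $\phi_h=\phi(s_h,a_h)$ and $\lambda_k$ is the $k$-th largest eigenvalue. Their $c_{\rm off}$ is the same expression for $\mathcal X_{\rm off}$, with $\pi_b$ in place of the infimum. We use density-ratio counterparts.

**Definition 1.** With the conventions $0/0=0$ and $\sup\emptyset=0$, let
$$C_{\rm off}=\sup_{(h,s,a)\in\mathcal X_{\rm off}}\frac{p_h(s)}{d_h^{\pi_b}(s)},\qquad C_{\rm on}=\inf_\pi\sup_{(h,s,a)\in\mathcal X_{\rm on}}\frac{p_h(s)}{d_h^\pi(s,a)}.$$

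Thus $C_{\rm on}$ is the best all-policy concentrability that one policy achieves on the online partition. The learner is not given that policy. The behavior policy only has to visit the *states* of the offline partition, so it may be deterministic.

**Definition 2.** The *gap mass* of a reward $g$ on the online partition is
$$\Delta(g)=\frac1{A-1}\sum_{\mathcal X_{\rm on}}p_h(s)\,\mathrm{gap}_h^g(s,a).$$

Apply (1) to policies approaching the infimum in $C_{\rm on}$. For every $g\ge0$ this gives
$$\Delta(g)\le\frac{C_{\rm on}}{A-1}\,V^*(g).\tag{3}$$
The order of quantifiers matters here, because (1) sums over all steps of one policy.

## 3 Algorithm and main results

### 3.1 Exploring all steps in each deployment

BELAY keeps a library of pairs $(\pi,t)$. Each pair stands for the policy that follows $\pi$ before step $t$ and plays uniformly from step $t$ on.

A subroutine COVER uses a dataset to find, for every step, a few policies that reach whatever can be reached within the region that the dataset identifies. A subroutine PLAN optimizes a reward within that region. Both are specified in Appendix A.

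> **Algorithm 1 (BELAY).**
> 1. Let $\mathcal D^0$ be the offline data. Let the library contain the uniform policy, with $t=1$.
> 2. For $j=1,\dots,R$: add COVER$(\mathcal D^{j-1})$ to the library, and deploy the uniform mixture $\nu^j$ of the library to collect $\mathcal D^j$.
> 3. Output $\hat\pi=$ PLAN$(r/H)$, computed on $\mathcal D^R$.

Without offline data, skip the first call to COVER and take $\mathcal X_{\rm off}=\emptyset$.

Below, $M\ge2$ sets the batch size, $\bar C\ge1$, and $\epsilon,\delta\in(0,1)$. The symbol "poly" denotes a fixed polynomial in $A,d,H,R,\bar C,1/\epsilon,\ln(1/\delta)$ and $\ln M$.

**Theorem 1 (Error after $R$ deployments).** *With $N_{\rm off}\ge\mathrm{poly}$ and $N_{\rm on}=M\cdot\mathrm{poly}$, BELAY satisfies, with probability at least $1-\delta$,*
$$V^*(r)-V^{\hat\pi}(r)\le\frac{\Delta(r)}{R\log_AM}+\epsilon$$
*simultaneously for all partitions with $C_{\rm off}\le\bar C$.*

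On its own, this bound asks for more deployments as the target accuracy improves. Coverability removes that dependence.

**Theorem 2 (Deployments under coverability).** *Suppose some partition has $C_{\rm off}\le\bar C$ and $C_{\rm on}\le(A-1)L$. For any $R\ge1$, take $M=eA^{L/R}$. With*
$$N_{\rm off}\ge\mathrm{poly},\qquad N_{\rm on}=A^{L/R}\cdot\mathrm{poly},$$
*BELAY returns an $\epsilon$-optimal policy with probability at least $1-\delta$. In particular, $\max\{1,\lceil L\rceil\}$ deployments of polynomial size suffice.*

The next two results connect this to the coefficient (2).

**Corollary 1.** *(a) In a tabular MDP with one-hot features, every partition has $C_{\rm off}\le c_{\rm off}$ and $C_{\rm on}\le c_{\rm on}$. Theorem 2 therefore applies with $L=c_{\rm on}/(A-1)$.*

*(b) In a linear MDP, suppose a Markov policy $\pi$ has $\mathbb E_\pi[\phi_h\phi_h^\top]\succeq I/c$ and $\pi_h(a\mid s)\ge\alpha$ for all $h,s,a$. Then Theorem 2 applies without offline data, with $L=c/(\alpha(A-1))$.*

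For example, suppose a tabular MDP admits a policy that gives every state-action pair probability $\Omega(1/(|\mathcal S|A))$ at every step. Then $O(|\mathcal S|)$ deployments suffice at any horizon, although the $H$ unknown kernels may all differ.

**Corollary 2 (Finding the exploration policy).** *In the setting of Theorem 2, suppose the learner is given $\Phi_{\rm on}$ and a number $c\ge c_{\rm on}$. With $R$ deployments and the sample sizes of Theorem 2, with $c$ in place of $1/\epsilon$, it can compute a policy for which the maximum in (2) is at most $2c$, with probability at least $1-\delta$.*

When $\Phi_{\rm on}=\mathbb R^d$, this makes our polynomial a burn-in cost. One more deployment of $N$ episodes gives a dataset with uniform feature coverage. For linear rewards and $N$ above a polynomial threshold, Xiong et al. (2023, Theorem 1) bound the error on such data by $\tilde O(\sqrt dH)\sum_h\mathbb E_{\pi^*}\|\phi_h\|_{\Lambda_h^{-1}}$, where $\Lambda_h$ is the regularized Gram matrix. Here that bound is $\tilde O(\sqrt{cdH^4/N})$.

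**Computational efficiency.** BELAY uses ridge regressions, eigendecompositions and maximization over actions. Its running time is polynomial in $A,d,H$ and the number of episodes.

**BELAY does not know the partition.** The bounds $\bar C$ and $L$ enter only through sample sizes and tolerances.

**Proof sketch.** Fix a reward. The library in deployment $j$ defines a capacity $\kappa_h^j(s)$ at each state. For $\theta\in[1,M]$, consider the policy that sends up to $\theta\kappa_h^j(s)$ of its probability to the optimal action and spills the rest onto the others. The data cover this policy, so COVER raises the next capacity above its occupancy.

Spills in different deployments therefore occur in disjoint ranges of capacity. Averaging (1) over $j$ and $\ln\theta$ gives Theorem 1. Under (3), the same argument shows that a covered policy earns a $1/\ln M$ fraction of the optimum of *every* nonnegative reward. Applying this to the indicator of the unknown region gives Theorem 2.

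### 3.2 Lower bounds

Both lower bounds allow unlimited offline data and a linear reward known in advance. Say that an algorithm *solves* a family if, on every member, it returns a policy with $V^{\hat\pi}(r)\ge V^*(r)/2$ with probability at least $3/4$.

**Theorem 3 (The exponent is optimal).** *Let $A\ge2$, $H>m\ge3$ and $v\in(0,1]$. There is a family of two-state MDPs, with a common behavior policy, reward and partition, for which*
$$C_{\rm off}=1,\qquad C_{\rm on}=c_{\rm on}=m(A-1)+A,\qquad V^*(r)=v,\qquad\Delta(r)=mv.$$
*Solving it in $R$ deployments requires $N_{\rm on}\ge\frac14A^{\lfloor(m-3)/R\rfloor}$.*

Here $L=C_{\rm on}/(A-1)\le m+2$, so $N_{\rm on}\ge A^{L/R}/(4A^6)$. This matches Theorem 2.

For a given budget, take $m=R\lceil\log_A(5N_{\rm on})\rceil+3$. On some member the error then exceeds $\Delta(r)/(2m)$ with probability above $1/4$. So the first term of Theorem 1 is also sharp, up to a constant and a polynomial change in the sample size.

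This family has $d_{\rm on}=A$. It shows that the bound $c_{\rm on}\le d_{\rm on}$ stated in Lemma 1 of Tan et al. cannot hold with the quantifiers ordered as in (2). We do not use that lemma.

**Theorem 4 (Feature coverage is not enough).** *For $H\ge7$ there is a family of linear MDPs with three states, $A=2$ and $d=3$, in which $c_{\rm on}\le9$ for every partition. Solving it in $R$ deployments requires $N_{\rm on}\ge\frac14(4/3)^{\lfloor(H-7)/R\rfloor}$.*

Polynomially many episodes thus require $R=\Omega(H/\log H)$, and the condition on $\alpha$ in Corollary 1(b) cannot be dropped.

**Proof sketch.** Both families are locks, and each deployment advances only $O(\log N_{\rm on})$ steps. In Theorem 4 the features are the four corners of a square. The optimal policy visits three of them, which already span $\mathbb R^3$. It covers the wrong action by extrapolation and never pays for trying it.

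## 4 Discussion, limitations and future work

The best coverage that one policy can give the online partition determines the worst-case trade-off between deployments and episodes, up to polynomial factors. The familiar $\tilde\Theta(H)$ barrier is the case $L\asymp H$. When $L>H$, the earlier $H$-deployment algorithms remain preferable.

Our polynomial factors are large (Appendix A), and we have not optimized them. The lower bounds are worst-case statements, so a particular MDP with large $C_{\rm on}$ may be easy. We assume finitely many actions and measure offline coverage through state occupancies. It would be useful to allow offline coverage in the feature sense, and to control regret during the deployments.

## A The full algorithm

**Parameters.** Let $\gamma\in(0,1)$ be a tolerance, chosen in Appendix B.3. Let $\zeta$ be the largest of $1/2,1/4,\dots$ for which
$$3dK\zeta\le\frac{\gamma}{2\bar C},\qquad\text{where }K=\lceil6d\log_2(2d/\zeta)\rceil.$$
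Set
$$\xi=\frac{\zeta}{2H\sqrt d},\qquad Z=4d^2H^2K,\qquad\lambda=16\ln\frac{12dRZ}{\delta},$$
$$B=3\sqrt d\,\bar C,\qquad W=MAB\cdot RHK,\qquad q(n)=\frac{32\lambda d^2}{n\xi^2}.$$

Each dataset consists of $Z+1$ blocks of $n$ episodes. For the offline data, $n$ is the least integer with $Hq(n)\le\gamma/(2\bar C)$. For each deployment, it is the least integer with $HWq(n)\le\gamma/2$. In both cases $q(n)\le1$, so $n\ge\lambda/\xi^2$. The totals are
$$N_{\rm off}=\tilde O\big(d^{10}H^5\bar C^3/\gamma^3\big),\qquad N_{\rm on}=\tilde O\big(MAR^2d^{12}H^6\bar C^3/\gamma^3\big).$$

**Known set.** Let $\Lambda_h^0=\lambda I+\sum_i\phi_i\phi_i^\top$, summed over the step-$h$ features of the first block. Define
$$\mathcal K=\big\{(h,s,a):\|\phi(s,a)\|_{(\Lambda_h^0)^{-1}}\le\xi/(4\sqrt{\lambda d})\big\}.$$
Let $\mathrm{exit}(\pi)$ be the probability that an episode of $\pi$ leaves $\mathcal K$. Define the *stopped value*
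$$\tilde V^\pi(g)=\mathbb E_\pi\sum_hg_h(s_h,a_h)\,\mathbf 1\{(t,s_t,a_t)\in\mathcal K\text{ for all }t\le h\}.$$

**Backups.** To estimate $P_hf$ for $\|f\|_\infty\le1$, take the step-$h$ transitions of an unused block. Put $\Lambda=\lambda I+\sum_i\phi_i\phi_i^\top$ and $\hat P_hf=\phi^\top\Lambda^{-1}\sum_i\phi_if(s_i')$. To estimate $\mathbb E_\rho f$, average $f$ over the initial states of an unused block. We call either operation a backup.

**PLAN and EVAL.** These take a reward with $\sum_h\|g_h\|_\infty\le1$. PLAN$(g)$ starts from $\hat V_{H+1}=0$, computes
$$\hat Q_h=\mathbf 1_{\mathcal K}\cdot\mathrm{clip}_{[-1,1]}\big(g_h+\hat P_h\hat V_{h+1}\big),\qquad\hat V_h(s)=\max_a\hat Q_h(s,a),$$
and returns the greedy policy. For a deterministic Markov policy $\pi$, EVAL$(\pi,g)$ uses $\hat V_h(s)=\hat Q_h(s,\pi_h(s))$ instead, and returns the estimate of $\mathbb E_\rho\hat V_1$. Step $H$ needs no backup, so each call uses at most $H$ blocks.

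**COVER.** For each $h<H$, let $x^\pi\in\mathbb R^d$ be the stopped value of the vector reward that equals $\phi$ at step $h$ and zero elsewhere. Start from $G=\zeta^2I$ and repeat the following sweep.

1. Take an orthonormal eigenbasis of $G$. For each of its $2d$ signed vectors $u$, run PLAN on the reward $\langle u,\phi\rangle$ at step $h$.
2. For each resulting policy $\pi$, estimate $x^\pi$ coordinatewise by EVAL. Project the estimate onto the unit ball to get $\hat x$.
3. If some estimate has $\hat x^\top G^{-1}\hat x>1$, pick one, add $\hat x\hat x^\top$ to $G$, and output $(\pi,h+1)$. Otherwise move on to the next $h$.

Each addition at least doubles $\det G$. After $k$ additions, therefore, $2^k\le(1+k/\zeta^2)^d$. With $t=2d/\zeta\ge2$ we have $1+K/\zeta^2\le2t^3<t^6\le2^{K/d}$, so there are fewer than $K$ additions per step. COVER thus uses at most $Z$ backups, and the library, counted with multiplicity, never exceeds $RHK$ entries.

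## B Proofs of Theorems 1 and 2

### B.1 The subroutines

**Lemma 1.** *With probability at least $1-\delta$, the following hold for every dataset $\mathcal D^0,\dots,\mathcal D^R$, where $\nu$ is the policy that generated it.*

*(a) At each step, $\nu$ is outside $\mathcal K$ with probability at most $q(n)$.*

*(b) Every call to EVAL is within $H\xi$ of the stopped value. Every call to PLAN returns a policy whose stopped value is within $2H\xi$ of the best.*

*Proof.* Condition on the earlier datasets, so that the episodes are i.i.d. Put $\delta'=\delta/(6RZ)=2de^{-\lambda/16}$ and $\Sigma=n\mathbb E_\nu[\phi_h\phi_h^\top]+\lambda I$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $d\times d$ matrices have norm at most $b$ and their expectations sum to $I$, then their sum lies between $I/2$ and $2I$ except with probability $2de^{-1/(8b)}$. Apply it to $\Sigma^{-1/2}(\phi_i\phi_i^\top+\lambda I/n)\Sigma^{-1/2}$, with $b=2/\lambda$. For a given block and step, $\Sigma/2\preceq\Lambda\preceq2\Sigma$ except with probability $\delta'$.

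For the first block this gives $\mathbb E_\nu\|\phi_h\|^2_{(\Lambda_h^0)^{-1}}\le2d/n$. Markov's inequality yields (a).

In a backup, $f$ and $h$ are determined before the block is used. Write $P_hf=\phi^\top w$ with $\|w\|\le\sqrt d$, and put $\eta_i=f(s_i')-\phi_i^\top w$. Given the step-$h$ state-action pairs, the $\eta_i$ are independent and centered, and each lies in an interval of length $2$.

Each coordinate of $\Lambda^{-1/2}\sum_i\phi_i\eta_i$ is a weighted sum of the $\eta_i$ whose squared weights total at most $1$. By Hoeffding's inequality, all coordinates are at most $\sqrt\lambda$ in absolute value except with probability $\delta'$. The ridge estimate $\hat w$ then satisfies
$$\|\hat w-w\|_\Lambda\le\Big\|\sum_i\phi_i\eta_i\Big\|_{\Lambda^{-1}}+\lambda\|w\|_{\Lambda^{-1}}\le2\sqrt{\lambda d}.$$
Since $\Lambda\succeq\Lambda_h^0/4$, we get $|\hat P_hf-P_hf|\le\xi$ on $\mathcal K$. Averages over initial states are also $\xi$-accurate except with probability $\delta'$, since $n\ge\lambda/\xi^2$. The total failure probability is at most $(R+1)(H+2Z)\delta'\le\delta$.

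Stopped Q-functions lie in $[-1,1]$ and satisfy $\tilde Q_h=\mathbf 1_{\mathcal K}(g_h+P_h\tilde V_{h+1})$. By backward induction, PLAN's $\hat Q_h$ is uniformly within $(H-h)\xi$ of both the optimal stopped Q-function and that of its greedy policy. The same induction applies to EVAL. This proves (b). ∎

For the rest of Appendix B we work on the event of Lemma 1.

**Lemma 2.** *Let $(\pi_i,h+1)$ be the pairs that COVER outputs for step $h$. For every policy $\pi$,*
$$\sum_s\Big(d_{h+1}^\pi(s)-3\sqrt d\sum_id_{h+1}^{\pi_i}(s)\Big)_+\le\frac{\gamma}{2\bar C}+\mathrm{exit}(\pi).$$

*Proof.* By the choice of $\xi$, PLAN has error at most $\zeta$, and every $\hat x$ is within Euclidean distance $\zeta$ of its target.

Consider the last sweep, and a signed eigenvector $u$ with eigenvalue $\sigma^2\ge\zeta^2$. Its estimate satisfies $\langle u,\hat x\rangle\le\|u\|_G\|\hat x\|_{G^{-1}}\le\sigma$. Hence every policy has $\langle u,x^\pi\rangle\le\sigma+2\zeta\le3\sigma$. It follows that $\|x^\pi\|_{G^{-1}}\le3\sqrt d$.

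For $E\subseteq\mathcal S$, put $w=\sum_{s\in E}\mu_h(s)$. Then $\langle x^\pi,w\rangle$ is the probability of staying in $\mathcal K$ through step $h$ and then entering $E$. It is nonnegative and lies between $d_{h+1}^\pi(E)-\mathrm{exit}(\pi)$ and $d_{h+1}^\pi(E)$. Consequently,
$$\|w\|_G\le\zeta\|w\|+\sum_i|\langle\hat x_i,w\rangle|\le\sum_id_{h+1}^{\pi_i}(E)+K\zeta\sqrt d.$$
By Cauchy–Schwarz,
$$d_{h+1}^\pi(E)-\mathrm{exit}(\pi)\le3\sqrt d\sum_id_{h+1}^{\pi_i}(E)+3dK\zeta.$$
Take $E$ to be the set on which the summand in the lemma is positive. ∎

### B.2 The overflow lemma

This subsection does not use linearity. Call a family of finite numbers $\kappa_h(s)\ge0$ a *capacity* if
$$\kappa_1\ge\rho,\qquad\kappa_{h+1}(s')\ge\frac1A\sum_{s,a}\kappa_h(s)P_h(s'\mid s,a).\tag{4}$$

Fix $g:\mathcal X\to[0,1]$ and an optimal action at each $(h,s)$. For a capacity $\kappa$ and $\theta\ge1$, define a Markov policy $\pi[\kappa,\theta]$ forward in $h$. Suppose it reaches $s$ at step $h$ with probability $z$, and let $y=\theta\kappa_h(s)$. It assigns occupancy $\min\{z,y\}$ to the optimal action and $(z-y)_+/(A-1)$ to each other action. If $z=0$, it acts arbitrarily.

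We claim that
$$d_h^{\pi[\kappa,\theta]}(s,a)\le\theta\kappa_h(s)\qquad\text{for all }h,s,a.\tag{5}$$
Indeed, $z\le Ay$ holds at step $1$. Whenever it holds, each action receives at most $y$. Then (4) gives $z\le Ay$ at the next step.

Call $(h,s)$ *offline* if $(h,s,a)\in\mathcal X_{\rm off}$ for some $a$, and *online* otherwise.

**Lemma 3 (Overflow).** *Let $\kappa^1\le\dots\le\kappa^R$ be capacities, and write $\pi^{j,\theta}=\pi[\kappa^j,\theta]$. Suppose that for all $h$, all $j<R$ and all $\theta\in[1,M]$,*
$$\text{(i)}\ \sum_{s:\,(h,s)\text{ offline}}\big(p_h(s)-\kappa_h^1(s)\big)_+\le\gamma,\qquad\text{(ii)}\ \sum_s\big(d_h^{\pi^{j,\theta}}(s)-\kappa_h^{j+1}(s)\big)_+\le\gamma.$$
*Then for some $j\le R$ and $\theta\in[1,M]$,*
$$V^*(g)-V^{\pi^{j,\theta}}(g)\le\frac{\Delta(g)\ln A}{R\ln M}+2H^2\gamma.$$

*Proof.* Put $\Gamma_h(s)=\sum_a\mathrm{gap}_h^g(s,a)\le(A-1)H$. Write $z=d_h^{\pi^{j,\theta}}(s)$ and $y=\theta\kappa_h^j(s)$. By (1),
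$$V^*(g)-V^{\pi^{j,\theta}}(g)=\sum_{h,s}\Gamma_h(s)\,\frac{(z-y)_+}{A-1}.\tag{6}$$

Since $z\le p_h(s)$ and $y\ge\kappa_h^1(s)$, condition (i) bounds the contribution of the offline pairs by $H^2\gamma$. At online pairs, replace $z$ by $\tilde z=\min\{z,\kappa_h^{j+1}(s)\}$, with $\kappa^{R+1}=\infty$. By (ii), this lowers (6) by at most $H^2\gamma$.

Fix an online pair and write $p=p_h(s)$. Since $\tilde z\le\min\{Ay,\ p,\ \kappa_h^{j+1}(s)\}$,
$$\frac{(\tilde z-y)_+}{A-1}\le\psi(y)\,\mathbf 1\{\kappa_h^j(s)\le y<\kappa_h^{j+1}(s)\},\qquad\psi(y)=\min\Big\{y,\frac{(p-y)_+}{A-1}\Big\}.$$

Terms with $\kappa_h^j(s)=0$ vanish. For the others, $d\theta/\theta=dy/y$. The intervals $[\kappa_h^j(s),\kappa_h^{j+1}(s))$ are disjoint as $j$ varies, so
$$\sum_{j=1}^R\int_1^M\frac{(\tilde z-y)_+}{A-1}\frac{d\theta}{\theta}\le\int_0^\infty\psi(y)\frac{dy}{y}=\frac pA+\frac1{A-1}\int_{p/A}^p\frac{p-y}{y}\,dy=\frac{p\ln A}{A-1}.$$

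Multiply by $\Gamma_h(s)$ and sum over online pairs. All their actions lie in $\mathcal X_{\rm on}$, so the total is at most $\Delta(g)\ln A$. The measure on $(j,\theta)$ has mass $R\ln M$, and at some point (6) is at most its average. ∎

### B.3 Combining the lemmas

Let $\Psi^j$ be the library in deployment $j$, and define
$$\kappa_h^j(s)=B\sum_{(\pi,t)\in\Psi^j,\ t\le h}d_h^{(\pi,t)}(s).$$
Every policy in this sum plays uniformly at step $h$, and the uniform policy is in the library. So $\kappa^j$ satisfies (4). It is nondecreasing in $j$, and
$$\kappa_h^j(s)\le AB\cdot RHK\cdot d_h^{\nu^j}(s,a)\qquad\text{for every }a.$$
With (5), this gives
$$d_h^{\pi^{j,\theta}}(s,a)\le W\,d_h^{\nu^i}(s,a)\qquad(i\ge j,\ \theta\le M).\tag{7}$$
By Lemma 1(a), $\pi^{j,\theta}$ leaves the known set of $\mathcal D^i$ with probability at most $HWq(n)\le\gamma/2$.

We now check the conditions of Lemma 3. Both are trivial at $h=1$.

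- For (ii), apply Lemma 2 to $\mathcal D^j$ and $\pi^{j,\theta}$. The outputs of COVER belong to $\Psi^{j+1}$, and $B\ge3\sqrt d$.
- For (i), apply Lemma 2 to $\mathcal D^0$ and $\pi_b$, whose exit probability is at most $\gamma/(2\bar C)$. This gives $\sum_s(d_h^{\pi_b}(s)-\kappa_h^1(s)/\bar C)_+\le\gamma/\bar C$. Multiply by $\bar C$, and use $p_h(s)\le\bar Cd_h^{\pi_b}(s)$ at offline pairs.

Hence, for every partition with $C_{\rm off}\le\bar C$ and every $g:\mathcal X\to[0,1]$, there is a policy $\pi_g$ with
$$d^{\pi_g}\le Wd^{\nu^R},\qquad V^*(g)-V^{\pi_g}(g)\le\frac{\Delta(g)\ln A}{R\ln M}+2H^2\gamma.\tag{8}$$
Lemma 2 holds for all policies on one event, so $g$ may depend on the data.

From now on, $\mathcal K$ and $\mathrm{exit}$ refer to $\mathcal D^R$. Stopping cannot increase the value of $r$, and it lowers that value by at most $H\cdot\mathrm{exit}(\pi)$. Since $2H^2\xi\le H\gamma/2$, Lemma 1(b) gives, for every $\pi$,
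$$V^{\hat\pi}(r)\ge V^\pi(r)-H\cdot\mathrm{exit}(\pi)-H\gamma/2.\tag{9}$$

**Proof of Theorem 1.** Take $\gamma=\epsilon/(3H^2)$. Combine (8) for $g=r$ with (9) for $\pi=\pi_r$, whose exit probability is at most $\gamma/2$. The additive terms total $2H^2\gamma+H\gamma\le\epsilon$. ∎

**Proof of Theorem 2.** Put $\ell=\ln M=1+(L\ln A)/R$ and $\gamma=\epsilon/(3\ell H^3)$. By (3),
$$\frac{\Delta(g)\ln A}{R\ell}\le\Big(1-\frac1\ell\Big)V^*(g).$$
Rearranging (8) gives, for every $g:\mathcal X\to[0,1]$,
$$V^*(g)\le\ell\big(W\,V^{\nu^R}(g)+2H^2\gamma\big).$$
Take $g=\mathbf 1_{\mathcal X\setminus\mathcal K}$, for which $WV^{\nu^R}(g)\le\gamma/2$. Then
$$\sup_\pi\mathrm{exit}(\pi)\le V^*(g)\le\tfrac52\ell H^2\gamma.\tag{10}$$
Apply (9) to an optimal policy for $r$. The error is at most $3\ell H^3\gamma=\epsilon$. ∎

## C Proofs of the corollaries

**Corollary 1.** (a) With one-hot features, the projected covariance is diagonal. Its entries on $\Phi_{\rm on}$ include $d_h^\pi(s,a)$ for each $(h,s,a)\in\mathcal X_{\rm on}$. Since $p_h(s)\le1$, we get $C_{\rm on}\le c_{\rm on}$. The offline bound follows in the same way, using $d_h^{\pi_b}(s)\ge d_h^{\pi_b}(s,a)$.

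(b) Fix $s'$, and let $f(s,a)=P_h(s'\mid s,a)\ge0$ and $F=\sup f$. Then
$$F^2\le\|\mu_h(s')\|^2\le c\,\mathbb E_\pi f(s_h,a_h)^2\le cF\,d_{h+1}^\pi(s').$$
Hence $p_{h+1}(s')\le F\le c\,d_{h+1}^\pi(s')$. Also $p_1=d_1^\pi$ and $c\ge1$. So $C_{\rm on}\le c/\alpha$ for $\mathcal X_{\rm on}=\mathcal X$. ∎

**Corollary 2.** Put $\epsilon=1/(28cd\sqrt H)$ and $T=\lceil144c^2H\rceil$. Run the deployments of Theorem 2, with $Z$ increased by $TH(d^2H+1)$. By (10) and Lemma 1(b), PLAN on $\mathcal D^R$ is $3\epsilon$-optimal for unstopped values, and EVAL is $2\epsilon$-accurate.

Let $Y^\pi$ be the block-diagonal matrix with blocks $\mathbb E_\pi[\phi_h\phi_h^\top]$. Let $\mathcal U$ consist of the block-diagonal positive semidefinite matrices of trace one whose blocks are supported on $\Phi_{\rm on}$. The maximum in (2) equals $1/\min_{U\in\mathcal U}\langle U,Y^\pi\rangle$. Each $U\in\mathcal U$ defines a reward $g_h=\phi^\top U_h\phi$, which satisfies $\sum_h\|g_h\|_\infty\le1$, $V^\pi(g)=\langle U,Y^\pi\rangle$ and $V^*(g)\ge1/c$.

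Run projected online gradient descent on $\mathcal U$ for $T$ iterations. At the iterate $U_t$, obtain $\pi_t$ from PLAN. Estimate $Y^{\pi_t}$ entrywise by EVAL, and use the linear loss $\langle\cdot,\hat Y_t\rangle$. The estimate has Frobenius error at most $2\epsilon d\sqrt H$.

The regret of gradient descent is at most $\sqrt T$ times the product of the diameter and the gradient bound (Zinkevich, 2003). Here these are $\sqrt2$ and $2\sqrt H$. The uniform mixture $\bar\pi$ of the $\pi_t$ therefore satisfies
$$\min_{U\in\mathcal U}\langle U,Y^{\bar\pi}\rangle\ge\frac1c-3\epsilon-4\epsilon d\sqrt H-3\sqrt{H/T}\ge\frac1{2c}.\qquad∎$$

## D Proofs of Theorems 3 and 4

In both families, $b_1$ is known, and $b_2,\dots,b_m$ are independent uniform symbols. The symbol $b_h$ affects only transitions from live states at step $h$. The dead state is absorbing and earns nothing. The behavior policy dies at step $1$, so the offline data are independent of the hidden symbols.

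### D.1 The two families

**The lock (Theorem 3).** Episodes start in the single live state. At step $h\le m$, the action $b_h\in\mathcal A$ stays live and every other action dies. After step $m$ the live state is absorbing. The only reward is $v$, for being live at step $m+1$. Features are one-hot, and $\mathcal X_{\rm on}$ consists of the live triples.

Then $C_{\rm off}=1$ and $V^*(r)=v$. There are $m(A-1)$ wrong triples, each with gap $v$, so $\Delta(r)=mv$.

Let $C=m(A-1)+A$. Visits to the wrong triples and to the $A$ live triples at step $m+1$ are $C$ disjoint events, so $C_{\rm on}\ge C$. Equality is attained by giving each wrong triple probability $1/C$ and playing uniformly after step $m$. Since $p_h=1$ at the live state, $c_{\rm on}=C_{\rm on}$.

An action chosen independently of $b_h$ survives step $h$ with probability $\omega=1/A$.

**The square (Theorem 4).** There are two live states, *choice* and *free*, and a dead state. The initial distribution is uniform on the three. Features have the form $(1,z_1,z_2)/\sqrt3$, with $(z_1,z_2)$ as follows.

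| State | First action | Second action |
|---|---|---|
| choice | $(1,-1)$ | $(-1,1)$ |
| free | $(1,1)$ | $(-1,-1)$ |
| dead | $(-1,-1)$ | $(-1,-1)$ |

Let $m=H-1$, $b_h\in\{1,2\}$ and $b_H=1$. At step $h$ the episode survives with probability $(1+z_{b_h})/2$, and then moves to a uniformly random live state. Otherwise it moves to the dead state. The only reward is $(1+z_1)/2$ at step $H$.

To check Assumption 1, let $|f|\le1$ have average $f_+$ on the live states and value $f_-$ on the dead state. Then $P_hf$ is linear in $\phi$, with a coefficient vector of squared norm $3(f_+^2+f_-^2)/2\le3$.

The policy that picks $z_{b_h}=1$ at live states keeps the state uniform and attains $V^*(r)=2/3$. At each step it visits three corners of the square equally often. Its covariance is $(4I-uu^\top)/9$, where $u=(1,z_1,z_2)$ is the omitted corner. Since $\|u\|^2=3$, this matrix is at least $I/9$. Hence $c_{\rm on}\le9$ for every partition.

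A live episode is at *choice* with probability $1/2$. There, an action chosen independently of $b_h$ is wrong with probability $1/2$. So such an episode survives step $h$ with probability at most $\omega=3/4$.

### D.2 Each deployment advances only a few steps

Let $k_0=2$ for the lock and $k_0=5$ for the square, so that $\omega^{k_0}\le1/4$. Put
$$k=\lfloor(m-1-k_0)/R\rfloor,\qquad t_j=1+jk.$$

Couple the true run of an algorithm with a *censored* run that uses the same randomness. In deployment $j$ of the censored run, every transition at a step after $t_j$ goes to the dead state. We may assume that the algorithm is defined, and respects its budget, on every history.

In the censored run, the size and policies of deployment $j$ depend only on $b_1,\dots,b_{t_{j-1}}$ and on randomness independent of the symbols. Within one of its episodes, the action at any step $h>t_{j-1}$ is therefore chosen independently of $b_h$. So, given the earlier data, each episode survives steps $t_{j-1}+1,\dots,t_j$ with probability at most $\omega^k$.

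If no episode survives its window, the two runs coincide. They therefore differ with probability at most $N_{\rm on}\omega^k$.

The censored output does not depend on the symbols after $t_R\le m-k_0$. Its expected value in the true MDP is thus at most $\omega^{k_0}V^*(r)\le V^*(r)/4$. By Markov's inequality, it achieves $V^*(r)/2$ with probability at most $1/2$.

Averaged over the family, the true run succeeds with probability at most $1/2+N_{\rm on}\omega^k$. Solving the family therefore requires $N_{\rm on}\ge\omega^{-k}/4$. Here $k=\lfloor(m-3)/R\rfloor$ for the lock and $k=\lfloor(H-7)/R\rfloor$ for the square, which proves both theorems. ∎
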